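# Uniformly Dissipative Elliptic Diffusions and Polynomial-Time Annealing in Global Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-convex function can be minimized by simulating a uniformly dissipative diffusion that preserves its Gibbs measure. That diffusion has to be designed by hand, and the guarantees for simulating it are polynomial in its condition number. We show that when the diffusion is elliptic, its existence alone yields an algorithm whose cost is polylogarithmic in the condition number.

Let $\rho\ge d$ be the mean trace of the diffusion matrix divided by its ellipticity constant, and let $\kappa$ measure the conditioning of the density. Given warm starting points, a Metropolis walk that only evaluates the density reaches total variation error $\epsilon$ in time polynomial in $\rho$, $\log\kappa$ and $1/\epsilon$. If such a diffusion exists at every temperature in a range, and warm starting points are available at the highest one, then annealing performs global optimization at a cost that is also polylogarithmic in the ratio of the temperatures. The diffusions may be non-reversible, may have state-dependent noise, and are never shown to the algorithm. The proof derives an affine-invariant conductance bound from the geometry of their trajectories. For scalar diffusion matrices, we also show that the zero of the drift is an approximate global minimizer.

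## Contents

1. Introduction
2. Preliminaries
3. Segments and Translations
4. Mixing without the Diffusion
5. Optimization Error
6. Conclusion

# Chapter 1. Introduction

This work asks which functions can be minimized by diffusions, and what it costs to minimize them. We study the class singled out by uniform dissipativity and find that, under ellipticity, it shares the main algorithmic property of convex functions.

## 1.1 Polynomial Time in Sampling and Optimization

Convex functions can be minimized, and log-concave densities sampled, in time polynomial in the dimension and in the *logarithm* of the condition number [DFK91, KV06, LV06, KV24]. Only function values are needed. The theory extends to nearly log-concave densities [AK91, BLNR15], to certain heavy-tailed quasi-concave densities [CDV09], and to star-shaped bodies with a large kernel [CDV10]. Each extension starts from an assumption on the shape of the density.

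Functional inequalities cover many other densities [VW19]. For Langevin methods, however, the resulting cost is polynomial in the product of a smoothness constant and an isoperimetric constant. This product can be enormous in every linear coordinate system, as it is for a smoothed indicator function of a convex body.

## 1.2 Diffusions and Optimization

To minimize $f:\mathbb R^d\to\mathbb R$, Erdogdu, Mackey and Shamir [EMS18] design a diffusion

$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t$$

that preserves the Gibbs density $p_\gamma\propto e^{-\gamma f}$. Uniform dissipativity [GDVM19] makes two copies of it contract. For Langevin dynamics this condition is strong convexity, but a well-chosen $\sigma$ can satisfy it when $f$ is non-convex.

Toulis [Tou19] turns this contraction into an optimization bound for the last iterate of a discretization, and asks which functions such diffusions can minimize. Sharper discretization results appear in [LWME19, PP23, HFBE24]. All of these methods need $b$ and $\sigma$. Their step counts grow polynomially with the stiffness of the coefficients and with the inverse accuracy.

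We use the diffusion only in the analysis. Contraction is already known to imply Poincaré inequalities in the Euclidean norm (see [Mon22]), but those bounds retain the condition number. To remove it, we need a random walk whose steps adapt to the width of the density in every direction. To our knowledge, no mixing bound of this kind was known under uniform dissipativity.

## 1.3 Summary of Contributions

Definition 1 calls a density $(\rho,\kappa)$-*dissipative* if it is invariant for some uniformly dissipative elliptic diffusion and satisfies a crude regularity bound. Isotropic additive noise gives $\rho=d$.

1. (Chapter 3) We prove a substitute for convexity. Two independent samples from a dissipative density can be joined by a polygon that, with high probability, stays in the typical set and remains there after small translations.

2. (Chapter 4) We prove that, given warm starting points, a Metropolis walk mixes in time polynomial in $\rho$, $\log\kappa$, the warmness and $1/\epsilon$. The Lipschitz constants of $b$ and $\sigma$ do not enter.

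3. (Section 5.1) We give an annealing algorithm that uses only values of $f$. It requires dissipativity throughout a range of temperatures and a warm start at the highest one. A Gaussian supplies that start when $f$ is a Lipschitz loss with a ridge penalty. The cost is polylogarithmic in $\kappa$ and in the ratio of the temperatures.

4. (Section 5.2) For smooth $f$ and a known uniformly dissipative design with scalar noise, we show that one temperature suffices. The zero of the drift attains the sub-optimality term of [Tou19, Theorem 2], up to constants.

## 1.4 Layout

Chapter 2 fixes the conditions and collects the tools. Chapter 3 constructs the polygon, and Chapter 4 uses it to bound conductance. Chapter 5 derives the optimization results and gives examples. Chapter 6 discusses what remains open.

# Chapter 2. Preliminaries

## 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $p(\varphi)=\int\varphi\,p$, and $B^r=\{x:\operatorname{dist}(x,B)\le r\}$. The letter $C$ denotes an absolute constant that may change between occurrences. A law $\nu$ is $M$-*warm* for $p$ if $\nu\le Mp$. Costs count function evaluations and operations on real numbers. Algorithms are given upper bounds on $\rho$, $\kappa$ and $M$.

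## 2.2 Dissipative Densities

The coefficients $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ are always globally Lipschitz, with arbitrary constants. The invariant density is $p=e^{-U}$.

**Condition 1.** *Uniform dissipativity* [Tou19, Condition 4]. *For some $k>0$ and all $x,y$,*

$$\Delta(x,y)\triangleq-2\langle b(x)-b(y),x-y\rangle-\|\sigma(x)-\sigma(y)\|_F^2\ \ge\ k|x-y|^2 .$$

**Condition 2.** *Ellipticity. For some $\lambda>0$, we have $\sigma\sigma^T\succeq\lambda I$ and $p(\|\sigma\|_F^2)\le\rho\lambda$.*

Necessarily $\rho\ge d$. Rescaling time and space gives $k=\lambda=1$ without changing $\rho$.

**Definition 1.** *Let $\kappa\ge3$. A density is $(\rho,\kappa)$-dissipative if, in some affine coordinates, it has mean zero, is invariant for a diffusion satisfying Conditions 1 and 2 with $k=\lambda=1$, and satisfies*

$$U\in C^1,\qquad |\nabla U(x)|\le\kappa(1+|x|),\qquad p(x)\le\kappa^d .\tag{1}$$

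The regularity bound (1) follows from the usual smoothness assumption. Suppose $\nabla U$ is $M_2$-Lipschitz before rescaling, and put $\kappa_0=M_2\lambda/k$. After rescaling, $p(\nabla U)=0$ and Lemma 1 below give $|\nabla U(x)|\le\kappa_0(|x|+\sqrt\rho)$. Integrating the quadratic upper bound on $U$ around any point gives

$$\sup p\le(\kappa_0/2\pi)^{d/2}.\tag{2}$$

Thus $\kappa=3+\sqrt\rho\,\kappa_0$ is admissible.

Until the end of Chapter 4, we fix a $(\rho,\kappa)$-dissipative density and work in the coordinates of Definition 1. Our walk commutes with affine maps, so it does not need to know them.

## 2.3 Stationary Copies

Take finitely many standard Brownian motions whose cross-covariances are multiples of the identity, and drive one copy of the diffusion with each. By Condition 1, the joint system contracts the $L^2$-Wasserstein distance. It therefore has a unique invariant law, with finite second moments and marginals $p$. Solutions started from this law are called *stationary copies*.

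**Lemma 1.** *If stationary copies $X,X'$ have noises with correlation $c$, then*

$$E|X-X'|^2\le E\Delta(X,X')\le2(1-c)\rho .$$

*In particular, $p(|x|^2)\le\rho$.*

**Proof** By Ito's lemma, the drift of $|X_t-X_t'|^2$ is

$$-\Delta(X_t,X_t')+2(1-c)\langle\sigma(X_t),\sigma(X_t')\rangle_F.\tag{3}$$

Its expectation vanishes by stationarity. Apply Cauchy–Schwarz, and take $c=0$ for the last claim. □

## 2.4 The Centroid Body

We measure the shape of $p$ by its centroid body

$$K=\{E[c(X)X]:|c|\le1\},\qquad X\sim p.$$

This is a symmetric convex body with support function $h_K(\xi)=E|\langle\xi,X\rangle|$. Let $\|\cdot\|_K$ be the norm with unit ball $K$.

**Lemma 2.** *We have $E\|X\|_K\le d$ and $\|x\|_K\le4\kappa\rho|x|$. Translating $p$ by $x$ changes it by at most $\kappa\rho|x|$ in total variation.*

**Proof** An Auerbach basis gives vectors $\xi_1,\dots,\xi_d$ with $h_K(\xi_i)=1$ and $\|x\|_K\le\sum_i|\langle\xi_i,x\rangle|$. This proves the first claim.

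By (1) and Lemma 1, $\int|\nabla p|\le2\kappa\rho$, which proves the last claim. It also bounds every one-dimensional marginal density by $\kappa\rho$. Hence $h_K(\xi)\ge|\xi|/(4\kappa\rho)$, which is the second claim. □

## 2.5 Steering a Diffusion

We will push a copy of the diffusion toward a prescribed path and account for the push by Girsanov's theorem. This is the coupling by change of measure of [ATW06, Wan11]. For $0<r<1$ and $t\in[0,1]$, define

$$w_t=\frac1{1+r^2-t},\qquad \ell_r=1+\int_0^1w_t\,dt=1+\log(1+r^{-2}).$$

Then $w'=w^2$, $w_0\le1$ and $w_1=r^{-2}$.

**Lemma 3.** *Let $S_t\ge0$ be an Ito process whose drift before a stopping time $\tau$ is at most $e_t-2w_tS_t$, where $e_t\ge0$. If $ES_0\le a$ and $Ee_t\le a$ for all $t$, then*

$$E\Big[w_{\tau\wedge1}S_{\tau\wedge1}+\int_0^{\tau\wedge1}w_t^2S_t\,dt\Big]\le a\ell_r .$$

**Proof** The drift of $wS$ is at most $we-w^2S$. Localize the martingale part and use Fatou's lemma. □

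The final precision $r$ enters only through its logarithm. This is where the dependence on $\log\kappa$ will come from.

The next lemma holds for any diffusion with Lipschitz coefficients, invertible $\sigma$ and invariant law $p$.

**Lemma 4.** *Let $dV=(b(V)+u)\,dt+\sigma(V)\,dW$, with $V_0\sim p$ and $u$ adapted. Suppose $\theta=\sigma(V)^{-1}u$ satisfies $\int_0^1|\theta|^2dt\le E_0\le1/4$. Put*

$$L_t=\exp\Big(-\int_0^t\langle\theta,dW\rangle-\frac12\int_0^t|\theta|^2ds\Big),$$

*and suppose $u$ vanishes after $L$ first reaches $1/2$. Then:*

1. *$\operatorname{Law}(V_t)\le2p$ for every $t\le1$.*
2. *$L$ reaches $1/2$ with probability at most $e^{-1/(8E_0)}$.*
3. *$\operatorname{TV}(\operatorname{Law}(V_1),p)\le\sqrt{E_0}$.*

**Proof** Girsanov's theorem gives $E[L_t\varphi(V_t)]=p(\varphi)$. Since $L_t\ge1/2$, the first claim follows.

For $L$ to reach $1/2$, the martingale $\int\langle\theta,dW\rangle$ must reach $\log2-1/8>1/2$. The exponential martingale inequality gives the second claim.

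Finally, the total variation is at most $\frac12E|L_1-1|\le\frac12\sqrt{e^{E_0}-1}\le\sqrt{E_0}$. □

# Chapter 3. Segments and Translations

## 3.1 Motivation

In a convex body, two points are joined by a segment, and shrinking that segment toward an interior ball produces a tube inside the body. A random walk can follow the tube. We build similar tubes for $p$, with a polygon in place of the segment.

Fix integers $n,m\ge1$. From independent standard Brownian motions $B,B',B^0,\dots,B^n$, form

$$W^i=\sqrt{1-n^{-2}}\,\Big(\cos\frac{\pi i}{2n}\,B+\sin\frac{\pi i}{2n}\,B'\Big)+\frac1nB^i,\qquad 0\le i\le n.$$

This is the Gaussian rotation of Maurey and Pisier [Pis86], with a little independent noise added. It has three properties that we need:

- The noises $W^0$ and $W^n$ are independent.
- Consecutive noises have correlation $\cos\alpha$, with $0<\alpha\le4/n$.
- The full correlation matrix is at least $n^{-2}I$.

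Let $\mathbf X=(X^0,\dots,X^n)$ have the invariant law of the corresponding copies. Its endpoints are independent samples from $p$. Divide each edge $[X^i,X^{i+1}]$ into $m$ equal parts, and list the resulting $J=nm+1$ points in order as $Z_0,\dots,Z_{nm}$.

## 3.2 Segments

The points inside an edge do not have law $p$. We show that they nevertheless avoid any set whose neighbourhood has very small mass. The number of edges needs to grow only logarithmically with $m$, which will let us subdivide them as finely as the random walk requires.

**Proposition 1.** *Let $0<\delta,r<1$, and suppose $n\ge1024\,\rho\,\ell_r\log(2nm/\delta)/\delta$. Then every Borel set $B$ satisfies*

$$P(Z_j\in B\text{ for some }j)\le\delta+2J\,p(B^r).$$

**Proof** Fix one edge. Only the joint law of its endpoints matters, so we may realize them as follows. Take stationary copies $Y^0,\dots,Y^m$ driven by

$$\widetilde W^l=\cos(l\alpha/m)\,\widetilde B+\sin(l\alpha/m)\,\widetilde B',$$

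where $\widetilde B,\widetilde B'$ are independent Brownian motions. The pair $(Y_1^0,Y_1^m)$ has the required law. Set

$$D_t=Y_t^m-Y_t^0,\qquad T_t^l=Y_t^0+\frac lmD_t.$$

We steer one copy toward each point $T^l$:

$$dV^l=\big[b(V^l)+w\,(T^l-V^l)1_{t<\tau}\big]dt+\sigma(V^l)\,d\widetilde W^l,\qquad V_0^l=Y_0^l.$$

The stopping time is defined below. By uniqueness, $V^0=Y^0$ and $V^m=Y^m$. Thus the slopes $G^l=m(V^l-V^{l-1})$ average to $D$. Their variance is

$$S=\frac1m\sum_{l=1}^m|G^l-D|^2=\frac1m\sum_{l=1}^m|G^l|^2-|D|^2 .$$

By Cauchy–Schwarz, this one quantity controls all the steering errors:

$$\max_l|V^l-T^l|^2\le S.\tag{4}$$

Put $E_0=1/(8\log(2nm/\delta))$. Let $\tau$ be the first time in $[0,1]$ at which $\int_0^tw^2S\,ds$ reaches $E_0$, or the Girsanov density of one of the $V^l$ reaches $1/2$. Set $\tau=\infty$ if neither happens. By (4) and ellipticity, Lemma 4 applies to each $V^l$ separately. In particular, $E\|\sigma(V_t^l)\|_F^2\le2\rho$.

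We now compute the drift of $S$ before $\tau$. The steering terms contribute

$$\frac{2w}m\sum_l\langle G^l,D-G^l\rangle=-2wS.$$

Apply (3) to the remaining terms and discard each $-\Delta(V^l,V^{l-1})\le0$. What is left is at most

$$e=\frac{\alpha^2}m\sum_l\|\sigma(V^l)\|_F\|\sigma(V^{l-1})\|_F+\Delta(Y^0,Y^m)+\alpha^2\|\sigma(Y^0)\|_F\|\sigma(Y^m)\|_F .$$

Lemma 1 gives $Ee_t\le4\alpha^2\rho$. Applied to consecutive copies, it also gives $ES_0\le\alpha^2\rho$.

Call the edge successful if $\tau>1$ and $S_1\le r^2$. By Lemma 3, Markov's inequality and Lemma 4, it fails with probability at most

$$\frac{4\alpha^2\rho\ell_r}{E_0}+me^{-1/(8E_0)}\le\frac{512\rho\ell_r\log(2nm/\delta)}{n^2}+\frac\delta{2n}\le\frac\delta n.$$

On a successful edge, $T_1^l\in B$ implies $V_1^l\in B^r$. The latter event has probability at most $2p(B^r)$. Sum over the interior points of the $n$ edges, and then over the vertices, which have law $p$. □

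## 3.3 Translations

Next we show that shrinking and translating the whole polygon barely changes its law. The permitted translations are measured in the norm of $K$, whatever the aspect ratio of that body.

**Proposition 2.** *Let $0<\delta,r<1$ and $0<\eta\le\delta^3/(Cn^3\rho\ell_r)$. For every $v$ with $\|v\|_K\le\eta/2$, we can couple $\mathbf X$ with a copy $\mathbf X'$ so that*

$$P\Big(\max_i\big|(1-\eta)X^i+v-X'^i\big|\le r\Big)\ge1-\delta .$$

**Proof** Write $2v/\eta=E[c(X)X]$ with $|c|\le1$, and set $\pi=1+(c-p(c))/2$. Then $0\le\pi\le2$, $p(\pi)=1$ and $E[\pi(X)X]=v/\eta$.

We first construct a deterministic path ending at $v/\eta$. Let $Y$ be a stationary solution with noise $W$. Let $q_t$ be the law of $Y_t$ after reweighting by $\pi(Y_1)$, and let $y_t$ be its mean. Then

$$q_t\le2p,\qquad y_1=v/\eta,\qquad |y_0|^2=\big|E[(\pi(Y_1)-1)Y_0]\big|^2\le\rho.$$

By martingale representation,

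$$\pi(Y_1)=E[\pi(Y_1)\mid Y_0]+\int_0^1\langle\varphi_t,dW_t\rangle,\qquad E\int_0^1|\varphi_t|^2dt\le1.$$

Ito's isometry therefore gives

$$\dot y_t=q_t(b)+g_t,\qquad g_t=E[\sigma(Y_t)\varphi_t],\qquad\int_0^1|g_t|^2dt\le\rho .$$

Now run the stationary copies $X^i_t$ and define the targets $T_t^i=(1-\eta)X_t^i+\eta y_t$. Starting from $V_0^i=X_0^i$, solve

$$dV^i=(b(V^i)+u^i)\,dt+\sigma(V^i)\,dW^i,\qquad u^i=\big[w(T^i-V^i)+\eta g\big]1_{t<\tau}.$$

This time we apply Lemma 4 to the joint system. Its diffusion matrix is at least $n^{-2}I$, so $|\theta|^2\le n^2\sum_i|u^i|^2$. Let $\tau$ be the first time that $\int|\theta|^2$ reaches $E_0=\delta^2/100$, or the joint Girsanov density reaches $1/2$. Each $V_t^i$ then has law at most $2p$.

To control the steering error, put

$$\Delta_0(x,y)=-2\langle x-y,b(x)-b(y)\rangle\ \ge\ \|\sigma(x)-\sigma(y)\|_F^2 .$$

Stationarity of two independent copies gives $\iint\Delta_0\,dp\,dp=2p(\|\sigma\|_F^2)\le2\rho$. For a probability measure $\nu$ with mean $T$ and finite second moment, expanding the inner products gives

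$$2\langle V-T,b(V)-\nu(b)\rangle=-\int\Delta_0(V,x)\,\nu(dx)+\frac12\iint\Delta_0\,d\nu\,d\nu.\tag{5}$$

This is the identity behind the transportation formula for monotone operators [BSS99]. We use it with $\nu_t^i=(1-\eta)\delta_{X_t^i}+\eta q_t$. Convexity also gives

$$\|\sigma(V^i)-(1-\eta)\sigma(X^i)\|_F^2\le(1-\eta)\Delta_0(V^i,X^i)+\eta\|\sigma(V^i)\|_F^2 .$$

The first term on the right is cancelled by (5). Before $\tau$, the process $S=\sum_i|V^i-T^i|^2$ therefore has drift at most $e-2wS$, where

$$e=\sum_i\Big(\eta\|\sigma(V^i)\|_F^2+\frac12\iint\Delta_0\,d\nu^i\,d\nu^i\Big).$$

Since $q_t\le2p$,

$$Ee_t\le(n+1)(2\eta\rho+4\eta\rho+4\eta^2\rho),\qquad ES_0\le2(n+1)\eta^2\rho .$$

Lemma 3 and the bound on $g$ now yield

$$E\Big[w_{\tau\wedge1}S_{\tau\wedge1}+\int_0^1|\theta|^2dt\Big]\le Cn^3\eta\rho\ell_r .$$

Thus $\tau>1$ and $S_1\le r^2$, except with probability at most $Cn^3\eta\rho\ell_r/E_0+e^{-1/(8E_0)}$. This is at most $\delta/2$ when the constant in the statement is large enough.

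By Lemma 4, the law of $(V_1^i)_i$ is within $\delta/10$ of the law of $\mathbf X$ in total variation. A maximal coupling produces $\mathbf X'$. □

## 3.4 Thin Slabs

Translations also prevent $p$ from concentrating near a hyperplane. This will allow $d+1$ samples to reveal the shape of $K$.

**Lemma 5.** *Let $0<\delta<1/2$ and $\omega=\delta^4/(C\rho\log(\kappa\rho/\delta))$. If $h_K(\xi)=1$, then every interval $I$ of length $2\omega$ satisfies $P(\langle\xi,X\rangle\in I)\le2\delta$.*

**Proof** Apply Proposition 2 with $n=1$, $\eta=10\omega/\delta$ and $r=\omega/(4\kappa\rho)$. Its hypothesis holds for large $C$, since $\ell_r$ depends only logarithmically on these parameters. By Lemma 2, $|\xi|r\le\omega$.

Choose $v\in K$ with $\langle\xi,v\rangle=1$. For $0\le t\le\eta/2$, the coupling for $tv$ gives

$$P\big((1-\eta)\langle\xi,X\rangle+t\in I^\omega\big)\ge P(\langle\xi,X\rangle\in I)-\delta .$$

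For $t=0,5\omega,10\omega,\dots$, the events on the left are disjoint. There are at least $1/\delta$ of them, so one has probability at most $\delta$. □

# Chapter 4. Mixing without the Diffusion

## 4.1 The Frame Walk

A *frame* is a basis $v_1,\dots,v_d$ of $\mathbb R^d$. Write $\|x\|_{\rm fr}$ for the sum of the absolute values of the coordinates of $x$ in this basis.

From $x$, the *frame walk* stays put with probability $1/2$. Otherwise it draws $i\in\{1,\dots,d\}$ and $t\in[-1,1]$ uniformly, and moves to $x+tv_i$ with probability $\min\{1,p(x+tv_i)/p(x)\}$. Our frames will be differences of samples, as in differential evolution and other affine-invariant samplers [tB06, GW10].

The walk is reversible for $p$. Its stationary flow out of a set $A$ is

$$\mathcal Q(A)=\frac1{4d}\sum_{i=1}^d\int_A\int_{-1}^1 1_{A^c}(x+tv_i)\min\{p(x),p(x+tv_i)\}\,dt\,dx .$$

## 4.2 A Conductance Bound

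We thicken the polygon into a tube and route probability along it, following the multicommodity flow method [Sin92].

**Proposition 3.** *Let $0<s<1/2$, $R\ge2$ and $\Lambda=\log(\kappa\rho R/s)$. Suppose the frame satisfies*

$$\sum_i\|v_i\|_K\le\Big(\frac s{\rho\Lambda}\Big)^C,\qquad \|x\|_{\rm fr}\le R\|x\|_K\quad\text{for all }x.\tag{6}$$

*Then every Borel set with $s\le p(A)\le1-s$ satisfies*

$$\mathcal Q(A)\ge\Big(\frac s{\rho\Lambda R}\Big)^C .$$

**Proof** Set $R_1=4\kappa\rho R$, so that $\|x\|_{\rm fr}\le R_1|x|$. Choose

$$\delta=\frac{s^3}{2^{15}d},\qquad n=\Big\lceil\frac{C_0\rho\Lambda^2}\delta\Big\rceil,\qquad m=\Big\lceil\frac{8Rnd}\delta\Big\rceil,\qquad r=\Big(\frac\delta{100JR_1\rho}\Big)^2 .$$

Both $\ell_r$ and $\log(2nm/\delta)$ are at most $C(\Lambda+\log C_0)$. Proposition 1 therefore applies when $C_0$ is a large absolute constant.

Take the largest $\eta$ allowed by Proposition 2. By (6), the parallelepiped $\Pi=\sum_i[0,1]v_i$ lies in $(\eta/2)K$. Put $z_j=(1-\eta)Z_j$, and let $c_j$ be the uniform density on the *cell* $z_j+\Pi$. Let $\zeta$ be uniform on $\Pi$ and independent of $\mathbf X$. Then $z_j+\zeta$ has density $\mu_j=Ec_j$.

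*Step 1: the end cells have nearly the right law.* Convolve both $\mu_0$ and $p$ with $N(0,rI)$. Each changes by at most $R_1\sqrt{dr}$ in total variation. For $p$ this is Lemma 2. For $\mu_0$ it holds because translating a cell by $x$ changes its uniform law by at most $\|x\|_{\rm fr}$.

By Proposition 2, applied for each value of $\zeta$, the two convolutions are within $\delta+\sqrt r$ of each other. Hence

$$\operatorname{TV}(\mu_0,p)\le2\delta.\tag{7}$$

*Step 2: the tubes rarely meet congestion.* Define

$$\mu=\sum_j\mu_j,\qquad H=J^2/\delta,\qquad B=\{\mu>Hp\}.$$

Let $\mu^+$ be defined like $\mu$, but with each cell enlarged by $3r$ and the height of $c_j$ unchanged. Then $\int\mu^+\le J(1+6R_1r)^d\le2J$.

Suppose $x'\in B^{2r}$ and $|x'|\le r^{-1/2}$. Choose $x\in B$ within distance $3r$ of $x'$. By (1), $|U(x)-U(x')|\le9\kappa\sqrt r\le1$, so

$$p(x')\le3p(x)\le3\mu^+(x')/H.$$

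With Lemma 1, this gives $p(B^{2r})\le\rho r+6J/H$.

If the vertices of two polygons are within $r$ of each other, so are all their subdivision points. Propositions 2 and 1 therefore give

$$P(z_j+\zeta\in B\text{ for some }j)\le2\delta+2Jp(B^{2r})\le16\delta.\tag{8}$$

*Step 3: some cell is split by $A$.* Let $a_j=\int_Ac_j$. The variables $a_0$ and $a_{nm}$ are independent and identically distributed. By (7), their mean lies in $[s/2,1-s/2]$. With probability at least $s^2/16$, we therefore have both $a_0\ge s/4$ and $a_{nm}\le1-s/4$.

Moreover,

$$|a_{j+1}-a_j|\le\|z_{j+1}-z_j\|_{\rm fr}\le\frac{2R}m\max_i\|X^i\|_K .$$

By Lemma 2, this bound exceeds $1/2$ with probability at most $4R(n+1)d/m\le\delta$. A sequence with increments at most $1/2$ cannot jump across $[s/4,1-s/4]$.

By (8) and Markov's inequality, $\max_j\int_Bc_j\le s/(32d)$ except with probability $s^2/64$. Consequently, with probability at least $s^2/32$, some cell satisfies

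$$\frac s4\le a_j\le1-\frac s4,\qquad\int_Bc_j\le\frac s{32d}.\tag{9}$$

*Step 4: a split cell carries flow.* Fix a cell satisfying (9), and draw two independent uniform points from it. Change the first into the second one frame coordinate at a time, producing $x_0,\dots,x_d$. Each $x_i$ is uniform on the cell. With probability at least

$$a_j(1-a_j)-(d+1)\frac s{32d}\ge\frac s{16},$$

this path starts in $A$, ends in $A^c$ and avoids $B$. One of its steps must then cross from $A\setminus B$ to $A^c\setminus B$. Summing the probabilities of these crossings gives

$$\sum_i\int_{A\setminus B}\int_{-1}^1 1_{A^c\setminus B}(x+tv_i)\min\{c_j(x),c_j(x+tv_i)\}\,dt\,dx\ge\frac s{16}.$$

Sum the left side over all cells and take expectations. For $x,y\notin B$,

$$E\sum_j\min\{c_j(x),c_j(y)\}\le\min\{\mu(x),\mu(y)\}\le H\min\{p(x),p(y)\}.$$

We obtain $4dH\,\mathcal Q(A)\ge s^3/512$. Since $d\le\rho$ and $H\le(\rho\Lambda R/s)^C$, the result follows. □

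## 4.3 A Polynomial Mixing Result

**Theorem 1.** *There are absolute constants $C_1,C_2$ with the following property. Let $p$ be $(\rho,\kappa)$-dissipative, let $0<\epsilon\le1/2$ and $M\ge1$, and put*

$$\Theta=\frac{M\rho\log\kappa}\epsilon .$$

*Draw $Y_0,\dots,Y_d$ independently from an $M$-warm law, and use the frame $v_i=\Theta^{-C_1}(Y_i-Y_0)$. With probability at least $1-\epsilon$ over the frame, the walk from every $M$-warm law is within $\epsilon$ of $p$ in total variation after $\lceil\Theta^{C_2}\rceil$ steps.*

**Proof** Write $h=\Theta^{-C_1}$. The vectors $v_i$ form a basis almost surely. By Lemma 2 and Markov's inequality, with probability at least $1-\epsilon/2$,

$$\sum_i\|v_i\|_K\le4hMd^2/\epsilon .$$

For each $i$, choose $\xi_i$ orthogonal to the other frame vectors, with $h_K(\xi_i)=1$. The pair $(\xi_i,Y_0)$ is independent of $Y_i$. Apply Lemma 5 with $\delta=\epsilon/(4Md)$. With probability at least $1-\epsilon/2$, every $i$ satisfies $|\langle\xi_i,Y_i-Y_0\rangle|\ge\omega$, where $\omega\ge\Theta^{-C}$. On this event,

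$$\|x\|_{\rm fr}=\sum_i\frac{|\langle\xi_i,x\rangle|}{|\langle\xi_i,v_i\rangle|}\le\frac d{h\omega}\|x\|_K .$$

Take $R=d/(h\omega)$ and $s=\epsilon/(2M)$. The threshold in (6) depends on $h$ only through $\log R$, while our bound on $\sum_i\|v_i\|_K$ is linear in $h$. Thus (6) holds for a sufficiently large absolute $C_1$. Proposition 3 gives

$$\Phi_s\triangleq\inf_{s<p(A)\le1/2}\frac{\mathcal Q(A)}{p(A)-s}\ge\Theta^{-C}.$$

We conclude with the following bound of Lovász and Simonovits [LS93, Corollary 1.5]. For a lazy reversible chain with a non-atomic stationary law and an $M$-warm start, the total variation error after $N$ steps is at most

$$Ms+M(1-\Phi_s^2/2)^N.$$

This is at most $\epsilon$ when $N\ge\Theta^{C_2}$ and $C_2$ is large enough. □

# Chapter 5. Optimization Error

## 5.1 Annealing

We now pass from sampling to optimization. As in convex annealing [KV06, LV06], samples at one temperature provide both the starting points and the geometry for the next. One tail estimate controls the cooling schedule and the final error.

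**Lemma 6.** *If $p_\gamma\propto e^{-\gamma f}$ is $(\rho,\kappa)$-dissipative and $0<\epsilon\le1/2$, then*

$$p_\gamma\big(\gamma(f-\inf f)>u(\epsilon)\big)\le\epsilon,\qquad u(\epsilon)\triangleq3d\log(2\kappa\rho/\epsilon).$$

**Proof** Use the coordinates of Definition 1. The set $|x|^2>2\rho/\epsilon$ has mass at most $\epsilon/2$. Its complement has volume at most $(8\rho/\epsilon)^{d/2}$. On the event in question, the density is at most $\kappa^de^{-u(\epsilon)}$. The product of these last two bounds is at most $\epsilon/2$. □

**Theorem 2.** *Let $0<\gamma_0\le\gamma_*$ and $0<\epsilon\le1/2$. Suppose that:*

- *$p_\gamma$ is $(\rho,\kappa)$-dissipative for every $\gamma\in[\gamma_0,\gamma_*]$. The diffusion and the affine coordinates may depend on $\gamma$.*
- *We can draw independent samples from a density $\nu$ with $\int\nu^2/p_{\gamma_0}\le M$.*

*Then an algorithm using only these samples and values of $f$, at total cost at most*

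$$\Big(\frac{M\rho\,\log\kappa\,\log(3\gamma_*/\gamma_0)}\epsilon\Big)^C,$$

*returns a point $X$ with $\operatorname{TV}(\operatorname{Law}(X),p_{\gamma_*})\le\epsilon$. With probability at least $1-2\epsilon$,*

$$f(X)-\inf f\le\frac{3d}{\gamma_*}\log\frac{2\kappa\rho}\epsilon .$$

**Proof** Let $\Theta$ be the expression in parentheses. Put $\epsilon'=\Theta^{-C_0}$ and $u=u(\epsilon')$. Starting from $\gamma_0$, multiply the inverse temperature by $1+1/u$ until it reaches $\gamma_*$, shortening the last step if necessary. This schedule has $N\le2+2u\log(\gamma_*/\gamma_0)$ stages.

We claim that the ideal input law of each stage is within $\epsilon'$ of a $(6M/\epsilon')$-warm law. For the first stage, condition $\nu$ on $\{\nu/p_{\gamma_0}\le M/\epsilon'\}$ and use Markov's inequality. For consecutive values $\gamma<\gamma'$,

$$\frac{p_\gamma}{p_{\gamma'}}\le e^{(\gamma'-\gamma)(f-\inf f)}.$$

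By Lemma 6, the right side is at most $e$ outside a set of $p_\gamma$-mass $\epsilon'$. Conditioning on the complement of that set proves the claim.

Begin with $N'=(d+1)N+1$ independent samples from $\nu$. At each stage, use $d+1$ of the current points to form a frame, and discard them. Move the remaining points by independent frame walks, with the parameters of Theorem 1 for accuracy $\epsilon'$ and warmness $6M/\epsilon'$.

If a stage receives independent points with its ideal input law, its joint output is within $(2N'+1)\epsilon'$ of independent samples from its target. Markov kernels do not increase total variation, so the final error is at most $N(2N'+1)\epsilon'$. Since $N\le CC_0\Theta^3$, this is at most $\epsilon$ for a large absolute $C_0$.

The cost follows from Theorem 1, and the optimization bound from Lemma 6. □

To reach optimization error $\zeta$, take $\epsilon=1/4$ and $\gamma_*\ge3d\log(8\kappa\rho)/\zeta$. Provided dissipativity holds up to that value, the cost is polylogarithmic in $1/\zeta$. Keeping the best of $j$ independent runs reduces the failure probability to $2^{-j}$.

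For a Lipschitz loss with a ridge penalty, the starting law is explicit.

**Corollary 1.** *Suppose $\big|f(x)-\frac12|x|^2\big|\le G(1+|x|)$ with $G\ge1$, and put $\gamma_0=\min\{\gamma_*,1/(G^2d)\}$. If $p_\gamma$ is $(\rho,\kappa)$-dissipative throughout $[\gamma_0,\gamma_*]$, then Theorem 2 applies with $\nu=N(0,I/\gamma_0)$ and $M=e^5$.*

**Proof** Let $Y$ be standard Gaussian and $F=\gamma_0f(Y/\sqrt{\gamma_0})-\frac12|Y|^2$. Then $|F|\le1+|Y|/\sqrt d$. Gaussian concentration gives $Ee^{|Y|/\sqrt d}\le e^{3/2}$. Hence $\int\nu^2/p_{\gamma_0}=Ee^F\,Ee^{-F}\le e^5$. □

## 5.2 A Known Design at One Temperature

The explicit designs in [Tou19] have scalar diffusion matrices. When such a design is known and uniformly dissipative, optimization needs neither a warm start nor a range of temperatures.

**Theorem 3.** *Suppose $\nabla f$ is $M_2$-Lipschitz. Let $p_\gamma$ be invariant for a diffusion satisfying Condition 1, with $\sigma(x)=\varsigma(x)I$ and $\varsigma>0$. Let $z$ be the unique zero of $b$, and put $V=p_\gamma(|x-z|^2)$. Then*

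$$f(z)-\inf f\le\frac d{2\gamma}\log\frac{e\gamma M_2V}d+\frac{\log4}\gamma .$$

**Proof** The zero exists and is unique because $-b$ is continuous and strongly monotone. Translate it to the origin, and write $p=p_\gamma$ and $\varsigma_0=\varsigma(0)$. A bar denotes the average over the sphere of radius $r$. Set $q(r)=\overline{\varsigma^2p}$.

Testing stationarity against radial functions shows that the flux through almost every sphere vanishes. With Condition 1, this gives

$$-rq'(r)=\overline{-2\langle b(x),x\rangle\,p}\ \ge\ d\,\overline{(\varsigma-\varsigma_0)^2p}\ \ge0 .$$

Thus $q$ is non-increasing. Since $\varsigma_0^2\le2\varsigma^2+2(\varsigma-\varsigma_0)^2$, we also have $\varsigma_0^2\bar p\le2q-2rq'/d$. Multiply by $r^{d-1}$ and integrate by parts:

$$\varsigma_0^2\int_0^R\bar p\,r^{d-1}dr\le4\int_0^Rq\,r^{d-1}dr\le4\varsigma_0^2p(0)\frac{R^d}d .$$

Every centered ball therefore has mass at most $4p(0)$ times its volume. Jensen's inequality and integration over level sets give

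$$e^{-d/2}\le p\big(e^{-d|x|^2/(2V)}\big)\le4p(0)(2\pi V/d)^{d/2}.$$

As in (2), $\sup p\le(\gamma M_2/2\pi)^{d/2}$. Substitute both bounds into $\gamma(f(0)-\inf f)=\log(\sup p/p(0))$. □

Suppose the generator satisfies $\mathcal A|x|^2\le-\alpha|x|^2+\beta$, as in [Tou19]. Integrating against $p_\gamma$ bounds $p_\gamma(|x|^2)$ by $\beta/\alpha$. Evaluating at $z$ gives the same bound for $|z|^2$, so $V\le4\beta/\alpha$. Theorem 3 therefore matches the sub-optimality term of [Tou19, Theorem 2] up to an additive $(d+2)\log2/\gamma$, with no discretization or mixing term.

The zero can be found by the ellipsoid method for monotone equations [Lüt85]. If $b$ is $L$-Lipschitz and $|x-z|\ge\delta$, the half-space $\{y:\langle b(x),y-x\rangle\ge0\}$ contains the ball of radius $k\delta/(2L)$ around $z$. Start from a ball of radius $R_0$ containing the $\delta$-ball around $z$. Within $O(d^2\log(4LR_0/(k\delta)))$ evaluations of $b$, some query lies within $\delta$ of $z$. The query with the smallest $|b|$ then lies within $2L\delta/k$ of $z$.

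## 5.3 Examples

**Strongly convex objectives.** For smooth, strongly convex $f$, Langevin dynamics gives $\rho=d$ at every temperature, and $\kappa_0$ is the usual condition number.

**The Student-t objective.** For $q>2d+2$ and $\gamma\ge1$, the design of [Tou19, Section 8.2] is

$$f(x)=\frac{q+1}2\log\Big(1+\frac{|x|^2}q\Big),\qquad b(x)=-\Big(\frac{q+1}2-\frac1\gamma\Big)x,\qquad\sigma(x)=\sqrt{\frac{q+|x|^2}\gamma}\,I .$$

Here $k\ge q/2$, $\lambda=q/\gamma$ and $p_\gamma(|x|^2)\le q$. Hence $\rho\le2d$ and $\kappa_0\le3$.

Definition 1 is preserved by invertible affine maps and by products. In a product, the values of $\rho$ add and $\kappa$ is at most the sum of its values on the factors. Theorem 1 thus covers unknown linear images of products of heavy-tailed factors and arbitrarily stiff strongly log-concave factors.

**Curved valleys.** Consider the Rosenbrock-type objective

$$f(x,y)=\phi(x)+\tfrac12|y-\psi(x)|^2 .$$

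Let $\phi$ be $1$-strongly convex with Lipschitz gradient. Let $\psi$ be smooth, compactly supported and $L$-Lipschitz, with $L\ge1$. The sublevel sets of $f$ need not be convex.

For a speed $T$ to be chosen, take independent processes

$$dX=-\nabla\phi(X)\,dt+\sqrt{2/\gamma}\,dW,\qquad dN=-TN\,dt+\sqrt{2T/\gamma}\,dW'.$$

The process $(X,\psi(X)+N)$ preserves $p_\gamma$. Let $\mathcal A$ be the generator of $X$. In the coordinate $\tilde y=y/(L\sqrt T)$,

$$d\tilde Y=\Big(-T\tilde Y+\frac{\sqrt T}L\psi(X)+\frac{\mathcal A\psi(X)}{L\sqrt T}\Big)dt+\sqrt{\frac2\gamma}\Big(\frac{\nabla\psi(X)}{L\sqrt T}\,dW+\frac1L\,dW'\Big).$$

Consider two points that differ by $(\xi,\zeta)$. Without the two terms carrying $T^{-1/2}$, the quantity $\Delta$ of Condition 1 is at least

$$2|\xi|^2+2T|\zeta|^2-2\sqrt T|\xi||\zeta|\ge|\xi|^2+T|\zeta|^2 .$$

Let $L'$ bound the Lipschitz constants of $\mathcal A\psi$ and of $\nabla\psi$, the latter in Frobenius norm. For $T$ a sufficiently large polynomial in $L$, $L'$ and $1/\gamma$, the omitted terms leave $k\ge1/2$. The least singular value of $\sigma$ is then at least $\sqrt{2/\gamma}/(2L)$.

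It follows that $\rho\le8L^2d$ at every temperature. The bound (1) holds with $\kappa$ polynomial in $d$, $L$, $L'$, $\gamma^{\pm1}$, $\sup|\psi|$ and the Lipschitz constant of $\nabla\phi$. The stiffness of $\phi$ and the curvature of the valley therefore enter the cost only through their logarithms. If $\phi-\frac12|x|^2$ is Lipschitz, Corollary 1 applies from a Gaussian start.

# Chapter 6. Conclusion

Uniform dissipativity was introduced to show that a diffusion forgets its initial condition. We have shown that, together with ellipticity, it also constrains the shape of the invariant density. Segments between nearby trajectories, and small averages with other trajectories, can be followed at a cost logarithmic in the final precision. This is enough for a Metropolis walk to mix from a warm start in time polynomial in $\rho$ and $\log\kappa$, without access to the diffusion.

Several questions remain. Theorem 2 assumes dissipativity along the whole cooling schedule. We do not know whether one temperature and an arbitrary starting point suffice when only $f$ is available. Theorems 1 and 2 do not cover degenerate noise or distant dissipativity, and their dependence on the total variation error is polynomial. Finally, the exponents in the proofs are large, and reducing them would be necessary before the bounds could guide practice.
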